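# The exact threshold for model selection in a sparse linear regression with non-regular asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model with $p$ Gaussian explanatory variables, of which at most $s$ are relevant, with coefficients at least $a$ in absolute value. The error density is unknown, may be asymmetric, and has singularities such as jumps, poles or cusps. Let $\mathcal I(r)$ be the entropy gained by the error when an independent $\mathcal N(0,r^2)$ variable is added to it. For weak signals, we show that the sample size required for model selection is
$$n^*=s\log(p/s)/\mathcal I(a\sqrt s),$$
constant included. With $(1+\delta)n^*$ observations, a train–validation method that does not know the error law selects exactly the true model. With $(1-\delta)n^*$ observations, no method finds a positive fraction of the relevant variables, even if it knows the law. The same argument gives the exact minimax estimation error. For standard exponential errors, the smallest selectable coefficient is $\sqrt s\log(p/s)/(0.9032\ldots\,n)$, whereas it is of order $\sqrt{\log p/n}$ for Gaussian errors.

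## 1 Introduction

Cross-validation (CV) can identify the relevant variables of a linear model when almost all observations are kept for validation. This was shown by Shao (1993) in fixed dimension, by Feng and Yu (2019) along high-dimensional solution paths, and by Kim et al. (2025) for the quantile loss. To accommodate asymmetric errors, Bousselmi and Ciuperca (2026) use the expectile loss of Newey and Powell (1987), with coefficients that do not depend on the sample size. Their simulations compare three losses under three asymmetric error laws, and no loss wins in every case. This raises two questions. For such errors, how small can the coefficients be before model selection becomes impossible? Can this limit be reached without knowing the error law?

For Gaussian errors of variance $\sigma^2$ and a Gaussian design, the answer is known in wide ranges of $(n,p,s)$. Almost all relevant variables can be found once the coefficients exceed $\sigma\sqrt{2\log(p/s)/n}$. Finding exactly the true model requires the larger value $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$ (Genovese et al., 2012; Ji and Jin, 2012; see also Ndaoud and Tsybakov, 2020). The minimax estimation error is $\sigma\sqrt{2s\log(p/s)/n}$ (Su and Candès, 2016).

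The three asymmetric laws of Bousselmi and Ciuperca are of a different kind. Their densities have a jump, a pole and a cusp, respectively, so their Fisher information is infinite. Faster rates for such *non-regular* laws are classical in fixed dimension (Ibragimov and Has'minskii, 1981; Smith, 1994). Finite-sample or adaptive bounds, up to constants or logarithms, are given by Baraud et al. (2017), Yi and Neykov (2024), Kao et al. (2024), Compton and Valiant (2025) and Compton and Schramm (2026). For regular errors, Feng et al. (2024) learn the best convex loss from the data.

The closest earlier work treats variable selection as channel decoding. Jin et al. (2011) do so for Gaussian noise. Scarlett and Cevher (2017) give general bounds for a known observation model and a known distribution of the coefficients, and evaluate them for Gaussian noise, one-bit data and group testing. Reeves et al. (2019) and Luneau et al. (2020) find an all-or-nothing transition for approximate recovery, again with known noise and a known prior. To our knowledge, no exact threshold is available for non-regular errors and arbitrary real coefficients.

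The aim of this paper is to find that threshold. Fano's inequality shows at once that about $n^*$ observations are necessary. We prove that they are also sufficient for *exact* selection, uniformly in the coefficients and for an unknown error law. We also prove that nothing can be recovered below $n^*$. The Gaussian intermediate phase, in which most but not all variables can be found, therefore disappears.

The paper is organized as follows. Section 2 introduces the model and the method. Section 3 states the results. Section 4 computes the threshold for the three asymmetric laws, and Section 5 concludes. The proofs are in Section 6.

## 2 Model and methods

We begin with notation. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ is the number of non-zero components. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. For densities, we write
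$$\mathrm{Ent}(g)=-\int g\log g,\qquad J(g)=\int \frac{g'^2}{g},\qquad h^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2 .$$
The quantities $n,s,a$ depend on $p$, and all limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants that depend neither on $p$ nor on the coefficients. We write $x\asymp y$ when $cy\le x\le Cy$.

Consider the model
$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
and let $\mathcal M^*=\{j:\beta_j^*\ne0\}$. The errors need not be centered, so they absorb any fixed intercept. The parameter sets are
$$\Theta_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\},\qquad \Theta_{s,a}=\{\beta\in\Theta_s:|\beta_j|\ge a\text{ whenever }\beta_j\neq0\}.$$
We put $r=a\sqrt s$, $\lambda=\log(p/s)$ and $L=s\lambda$, and make the following assumptions.

**(A1)** The $\varepsilon_i$ are i.i.d. with a fixed density $f$ and $\mathbb E\varepsilon^2<\infty$. For some $\alpha\in(0,2)$, we have $H(v)\equiv h^2(f,f(\cdot+v))\asymp|v|^\alpha$ as $v\to0$.

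**(A2)** Outside a finite set $\mathcal S$, the function $\sqrt f$ is locally absolutely continuous, and
$$\int_{\mathrm{dist}(x,\mathcal S)>v}\big((\sqrt f)'\big)^2\le Cv^{\alpha-2}\quad\text{for all }v>0.$$

**(A3)** The $X_i$ are i.i.d. $\mathcal N(0,I_p)$ and independent of the errors.

**(A4)** $s\to\infty$ and $r\to0$. For some $c_0>0$, we have $s\le p^{1-c_0}$ and $r\ge p^{-1/c_0}$.

The exponent $\alpha$ is the usual index of non-regularity, and regular laws would have $\alpha=2$. Assumption (A2) says that the non-regularity comes from finitely many points. Both hold for the uniform law, for Gamma and Weibull laws with shape below 2, and for the laws of Section 4.

Let $f_v$ be the density of $\varepsilon+vZ$, with $Z$ independent of $\varepsilon$. Define
$$\mathcal I(v)=\mathrm{Ent}(f_v)-\mathrm{Ent}(f),\qquad n^*=\frac{s\log(p/s)}{\mathcal I(r)}.\tag{2}$$
Thus $\mathcal I(v)$ is the mutual information between $Z$ and $\varepsilon+vZ$. We will see that $\mathcal I(v)\asymp v^\alpha$ near zero. The conditions on $r$ in (A4) therefore mean that $s\log p=o(n^*)$ and that $n^*$ is at most a power of $p$. Both $p\ll n^*$ and $p\gg n^*$ are allowed.

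We now describe the method. It uses $s$ and $r$, but neither $f$, $\alpha$ nor $\mathcal S$. Put
$$w=\log\log\min(s,1/r),\qquad m=\lfloor n/\log w\rfloor,\qquad K=\lceil s^{1/4}\rceil .$$
Split the observations into three training sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of size $m$ and a validation set $\mathcal V$ of size $n_{\mathcal V}=n-3m\sim n$. Write $R_i(\beta)=Y_i-X_i^\top\beta$.

For a scale $t>0$, we use a grid of coefficients and a dictionary of functions:

- $\mathcal G_t=\Theta_s\cap(t/\sqrt s)\mathbb Z^p$;
- $\Psi_t$ is the set of functions that are constant on the cells $[jt/K,(j+1)t/K)$, take values in $(t/K)\mathbb Z\cap[-2,2]$, and vanish except on at most $K^3$ cells contained in $[-p,p]$.

Draw auxiliary i.i.d. variables $\zeta_i$, independent of the data, with density $\kappa(z)=\frac2\pi(1+z^2)^{-2}$. Let $\chi(z)=-\kappa'(z)/\kappa(z)=4z/(1+z^2)$. On a training set $\mathcal A$, define
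$$Q_{\mathcal A,t}(\beta,\psi)=\frac1m\sum_{i\in\mathcal A}\Big[2\chi(\zeta_i)\,\psi\big(R_i(\beta)+t\zeta_i\big)-\psi^2\big(R_i(\beta)+t\zeta_i\big)\Big].\tag{3}$$
This is the denoising form of score matching (Hyvärinen, 2005; Vincent, 2011). It is large only if the singularities of $f$ are visible in the residuals at scale $t$.

*Step 1.* Let $\mathcal B_1=\{\beta\in\mathcal G_{wr}:m^{-1}\sum_{i\in\mathcal A_1}R_i(\beta)^2\le p\}$. Maximize $Q_{\mathcal A_1,wr}$ over $\mathcal B_1\times\Psi_{wr}$, and call the resulting coefficient vector $\widetilde\beta$.

*Step 2.* Let $t_0=r/w^3$ and $\mathcal B_2=\{\beta\in\mathcal G_{t_0}:\|\beta-\widetilde\beta\|\le w^2r\}$. Each $\psi\in\Psi_{t_0}$ defines a loss $\rho_\psi(x)=t_0^{-1}\int_0^x\psi$. For each of these losses, minimize over $\mathcal B_2$ the penalized validation score
$$\mathrm{CVS}_\psi(\beta)=\sum_{i\in\mathcal V}\rho_\psi\big(R_i(\beta)\big)+\lambda\|\beta\|_0 .\tag{4}$$
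Let $\mathcal B_3$ consist of these minimizers, one per loss, and of all vectors obtained from them by setting some components to zero.

*Step 3.* For a scale $t_1$ specified below, let $(\bar\beta,\bar\psi)$ maximize $Q_{\mathcal A_2,t_1}$ over $\mathcal B_3\times\Psi_{t_1}$.

*Step 4.* With $W_i=\bar\psi\big(R_i(\bar\beta)+t_1\zeta_i\big)$, put
$$\check\beta=\bar\beta+t_1\,\frac{\sum_{i\in\mathcal A_3}W_iX_i}{\sum_{i\in\mathcal A_3}W_i\,\chi(\zeta_i)} .\tag{5}$$

For model selection, take $t_1=r/w$ and $\widehat{\mathcal M}=\{j:|\check\beta_j|>a/2\}$. For estimation, take $t_1=r$ and let $\widehat\beta$ be the point of $\mathcal B_3$ nearest to $\check\beta$. Ties are broken by a fixed rule. If a step is undefined, the output is zero or the empty model.

## 3 Asymptotic behavior of model estimators

Throughout this section, $\delta\in(0,1)$ is fixed.

### 3.1 Case $n\ge(1+\delta)n^*$

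**Theorem 3.1.** *Under assumptions (A1)–(A4), if $n\ge(1+\delta)n^*$, then*

*(i)* $\displaystyle\inf_{\beta^*\in\Theta_{s,a}}\mathbb P\big[\widehat{\mathcal M}=\mathcal M^*\big]\to1$;

*(ii)* $\displaystyle\inf_{\beta^*\in\Theta_s}\mathbb P\big[\|\widehat\beta-\beta^*\|\le r\big]\to1$.

**Remark 3.1.** The constant is determined by Step 2, which is why $\mathcal V$ contains almost all observations. On $\Theta_{s,a}$, that step produces a candidate with error $d=o(r)$. The Fisher information of its residuals is of order $d^{\alpha-2}\gg r^{\alpha-2}$. A vanishing fraction of the sample then suffices to classify every variable. This gain does not occur for regular errors.

### 3.2 Case $n\le(1-\delta)n^*$

Here the estimators may be randomized and may depend on $f$, $s$ and $a$.

**Theorem 3.2.** *Under assumptions (A1)–(A4), suppose that $n\le(1-\delta)n^*$.*

*(i) Let $\mathcal M^*$ be uniform among the sets of size $s$, and let $\beta_j^*=a$ on $\mathcal M^*$. For every fixed integer $B$ and all model estimators $\mathcal M'$ with $|\mathcal M'|\le Bs$,*
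$$\mathbb E\,|\mathcal M'\cap\mathcal M^*|=o(s).$$
*In particular, every method selects $\mathcal M^*$ with probability tending to zero.*

*(ii) For all estimators $\beta'$, we have $\sup_{\beta^*\in\Theta_s}\mathbb P[\|\beta'-\beta^*\|>r]\to1$.*

Solving $n=n^*$ for $r$ gives the following consequence of the two theorems.

**Corollary 3.1.** *Assume (A1)–(A3) and $\mathcal I(v)\sim c_fv^\alpha$ as $v\to0$. Let $s\to\infty$, $s\le p^{1-c}$, $s\log p=o(n)$ and $n\le p^C$. Put*
$$r^*=\Big(\frac{s\log(p/s)}{c_f\,n}\Big)^{1/\alpha},\qquad a^*=\frac{r^*}{\sqrt s}.$$
*Uniformly consistent selection on $\Theta_{s,a}$ is possible for $a=(1+\delta)a^*$ and impossible for $a=(1-\delta)a^*$. Uniformly on $\Theta_s$, the estimation error $(1+\delta)r^*$ is attainable with probability tending to one, and $(1-\delta)r^*$ is not.*

**Remark 3.2.** For Gaussian errors, $\mathcal I(v)\sim v^2/(2\sigma^2)$, and the formula for $r^*$ becomes that of Su and Candès (2016). The selection statement has no such Gaussian analogue. When $s=p^\vartheta$ with $0<\vartheta<1$, the thresholds recalled in Section 1 require $(1+\sqrt\vartheta)/(1-\sqrt\vartheta)$ times $n^*$ observations for exact selection.

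## 4 Application to three asymmetric error distributions

Let
$$G_\alpha(x)=\int_0^\infty y^{\alpha-1}\phi(x-y)\,dy,\qquad k_\alpha=\frac1\alpha\int\frac{G_\alpha'^2}{G_\alpha}.$$
In particular, $k_1=\int\phi^2/\Phi\approx0.9032$.

**Proposition 4.1.** *(i) Assume (A1) and (A2) with $\mathcal S=\{x_0\}$. Suppose that $f=0$ to the left of $x_0$ and $f(x_0+y)\sim by^{\alpha-1}$ as $y\downarrow0$. Then $\mathcal I(v)\sim b\,k_\alpha v^\alpha$.*

*(ii) The three asymmetric laws simulated by Bousselmi and Ciuperca (2026) satisfy (A1), (A2) and $\mathcal I(v)\sim c_fv^\alpha$, with the following values.*

| Error, up to a shift | Singularity | $\alpha$ | $c_f$ | $a^*$ |
|---|---|---|---|---|
| $\mathcal Exp(1)$ | jump | $1$ | $k_1$ | $s^{1/2}\,\lambda/(c_fn)$ |
| $Z^4$ | pole | $1/4$ | $k_{1/4}/\sqrt{8\pi}$ | $s^{7/2}\big(\lambda/(c_fn)\big)^4$ |
| $\mathcal Exp(1)-Z^4$ | cusp | $3/2$ | $\Gamma(1/4)^3/\big(24\pi^2\,\mathbb Ee^{-Z^4}\big)$ | $s^{1/6}\big(\lambda/(c_fn)\big)^{2/3}$ |

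A guarantee based only on the error variance must cover Gaussian errors, and so requires $a$ of order $\sqrt{\log p/n}$. In each row, this exceeds $a^*$ by a diverging factor of order $(n/L)^{1/\alpha-1/2}$.

## 5 Conclusion

For non-regular errors, the single quantity $n^*$ marks the threshold for finding a positive fraction of the relevant variables, for finding all of them, and for estimating the coefficients to accuracy $r$. Not knowing the error law costs nothing to first order.

The results are asymptotic and concern an independent Gaussian design. The method takes $s$ and $r$ as inputs and searches exhaustively over subsets. Its purpose is to identify the statistical limit, and we report no numerical study. Whether a polynomial-time method can reach $n^*$ remains open.

## 6 Proofs of main results

Besides Fano's inequality, we use three standard facts.

- *De Bruijn's identity* (Stam, 1959; Barron, 1986). If $\mathbb E\varepsilon^2<\infty$, then $\mathcal I(r)=\int_0^rvJ(f_v)\,dv$. Moreover, convolution does not increase $J$.
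- *Bernstein's inequality.* Suppose that $\mathbb E|\xi|^k\le k!\,Vb^{k-2}$ for all $k\ge2$. Then the mean of $m$ independent copies of $\xi$ is within $C(\sqrt{Vx/m}+bx/m)$ of $\mathbb E\xi$ with probability at least $1-2e^{-x}$.
- *Gaussian matrices* (Davidson and Szarek, 2001). The least singular value of an $m\times k$ standard Gaussian matrix, $k\le m$, is below $\sqrt m-\sqrt k-x$ with probability at most $e^{-x^2/2}$.

### 6.1 Smoothed densities

Let $f_{d,t}$ be the density of $\varepsilon+dZ+t\zeta$, the three terms being independent. For $t>0$, put
$$\psi_{d,t}(x)=-t\,f_{d,t}'(x)/f_{d,t}(x)=\mathbb E[\chi(\zeta)\mid\varepsilon+dZ+t\zeta=x].$$
We have $\mathbb E\zeta^2=1$, $|\kappa'|\le2\kappa$ and $|\kappa''|\le8\kappa$. In particular, $|\psi_{d,t}|\le2$. Direct comparison of the kernels gives
$$\kappa(z+y)\le4(1+y^2)^2\kappa(z),\qquad f_v\le C\,\frac tv\Big(1+\frac vt\Big)^4f_{0,t}.\tag{6}$$

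**Lemma 6.1.** *Let $\sigma^2=d^2+t^2>0$ and $g=f_{d,t}$.*

*(i) $h^2(f,g)\le C\sigma^\alpha$ and $J(g)\le C\sigma^{\alpha-2}$. For small $\sigma$, also $J(g)\ge c\sigma^{\alpha-2}$.*

*(ii) If $t=0$ or $d\le t$, then $\int_{\mathrm{dist}(x,\mathcal S)>2z}g'^2/g\le Cz^{\alpha-2}$ for all $z>0$.*

*(iii) $\mathcal I(v)$ is an increasing concave function of $v^2$, and $\mathcal I(v)\asymp v^\alpha$ for small $v$.*

**Proof.** Since $H\le2$, assumption (A1) gives $H(v)\le C|v|^\alpha$ for all $v$. Let $\nu$ be the density of $dZ+t\zeta$. By convexity, $h^2(f,g)\le\int\nu H\le C\sigma^\alpha$.

As $\nu$ is even, $g'(x)=\frac12\int\nu'(v)[f(x-v)-f(x+v)]\,dv$. With $\omega=\nu'^2/\nu$, the Cauchy–Schwarz inequality gives
$$\frac{g'(x)^2}{g(x)}\le\int\omega(v)\Big(\sqrt{f(x-v)}-\sqrt{f(x+v)}\Big)^2dv.\tag{7}$$
If $t=0$ or $d\le t$, then $\int\omega\le C\sigma^{-2}$ and $\int v^2\omega\le C$. In the second case this follows from $\omega\le4\nu/t^2$. Hölder's inequality then yields $J(g)\le C\int\omega|v|^\alpha\le C\sigma^{\alpha-2}$. For $d>t$, use $J(g)\le J(f_d)$.

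For the lower bound, note that
$$\tfrac12|v|\sqrt{J(g)}\ge h\big(g,g(\cdot+v)\big)\ge\sqrt{H(v)}-2h(f,g),$$
and take for $v$ a large constant multiple of $\sigma$.

For (ii), integrate the square in (7) over $\mathrm{dist}(x,\mathcal S)>2z$. The result is at most $Cv^2z^{\alpha-2}$. This follows from (A2) when $|v|\le z$, and from $H(2v)\le C|v|^\alpha$ when $|v|>z$. Now use $\int v^2\omega\le C$.

Claim (iii) follows from (i) and de Bruijn's identity. ∎

**Lemma 6.2.** *For large $p$ and $d\le t\le1$, there is $\psi\in\Psi_t$ such that*
$$\int(\psi-\psi_{d,t})^2f_{d,t}\le CK^{\alpha-2}t^\alpha .$$

**Proof.** Keep the notation $g,\nu$. Since $\int\nu''=0$,
$$g''(x)=\iint\nu''(v)\nu(u)\,[f(x-v)-f(x-u)]\,du\,dv .$$
Using $|\nu''|\le8\nu/t^2$ and Cauchy–Schwarz as in (7), we obtain
$$\int g''^2/g\le Ct^{-4}\iint\nu(v)\nu(u)H(v-u)\,du\,dv\le Ct^{\alpha-4}.$$
Also $\int(g'/g)^4g\le4t^{-2}J(g)$. Hence $\int(\psi_{d,t}')^2g\le Ct^{\alpha-2}$.

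At most $CK^2\le K^3$ cells meet $\{\mathrm{dist}(x,\mathcal S)\le2Kt\}$, and they lie in $[-p,p]$. On each of them, let $\psi$ be the value of $\psi_{d,t}$ at the left endpoint, rounded towards zero to a multiple of $t/K$. Put $\psi=0$ elsewhere.

The density $g$ varies by a factor at most $e^2$ on a cell. These cells therefore contribute at most
$$C(t/K)^2\Big(1+\int(\psi'_{d,t})^2g\Big)\le CK^{-2}t^\alpha .$$
By Lemma 6.1(ii), the other cells contribute at most $Ct^2(Kt)^{\alpha-2}$. ∎

### 6.2 The training steps

In Sections 6.2 and 6.3 we assume $n\ge n^*$. "With high probability" means with probability tending to one, uniformly in $\beta^*\in\Theta_s$.

Put $\ell=s+s^{3/4}\log p$. By (A4), Lemma 6.1(iii) and the definition of $w$, for every fixed $k$,
$$nr^\alpha\ge cL,\qquad L\asymp s\log p,\qquad w^kr\to0,\qquad w^k\ell=o(L),\qquad e^{w^k}=s^{o(1)}.\tag{8}$$
For $t_0\le t\le wr$, it follows that $\log|\Psi_t|\le C\ell$ and $\ell=o(mt^\alpha)$.

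Rounding $\beta^*$ gives a point of $\mathcal G_t$ that is supported in $\mathcal M^*$ and lies within $t$ of $\beta^*$. By comparing volumes, for any set $\mathcal M$ of at most $s$ indices, any $\beta_0$ and any $\varrho\ge t$,
$$\#\{\beta\in\mathcal G_t\text{ supported in }\mathcal M:\|\beta-\beta_0\|\le\varrho\}\le(C\varrho/t)^s.\tag{9}$$

Write $d(\beta)=\|\beta-\beta^*\|$. The variable $R_i(\beta)+t\zeta_i$ has density $f_{d,t}$, with $d=d(\beta)$. Thus $\mathbb EQ_{\mathcal A,t}(\beta,\psi)=2A-V$, where
$$A=A(\beta,\psi)=\int\psi\,\psi_{d,t}\,f_{d,t},\qquad V=V(\beta,\psi)=\int\psi^2f_{d,t}.$$

**Lemma 6.3.** *Let $t_0\le t\le wr$, and let $\mathcal B$ be a finite set, independent of the observations in $\mathcal A$, with $\log|\mathcal B|=o(mt^\alpha)$. With high probability, the following holds for every $\mathcal B'\subset\mathcal B$ that contains a point within $t$ of $\beta^*$. Each maximizer $(\beta,\psi)$ of $Q_{\mathcal A,t}$ on $\mathcal B'\times\Psi_t$ satisfies*
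$$d(\beta)\le Ct,\qquad A\ge ct^\alpha,\qquad V\le Ct^\alpha.\tag{10}$$

**Proof.** The summands in (3) are bounded by 12 and have second moment at most $36V$. By Bernstein's inequality and a union bound, with high probability,
$$|Q_{\mathcal A,t}-(2A-V)|\le V/4+o(t^\alpha)\quad\text{uniformly on }\mathcal B\times\Psi_t .$$
Let $G=\int\psi_{d,t}^2f_{d,t}=t^2J(f_{d,t})$. For a point with $d\le t$ and the function given by Lemma 6.2, we have $A\sim V\sim G\ge ct^\alpha$. Every maximizer therefore satisfies $2A-\frac34V\ge ct^\alpha$.

For the maximizer, this gives $A\ge ct^\alpha$ and $V\le\frac83A$. Since $A\le\sqrt{VG}$, we deduce $V\le8G$ and $A\le3G$. Finally, $G\le Ct^2\max(d,t)^{\alpha-2}$ by Lemma 6.1. As $\alpha<2$, both $V\le Ct^\alpha$ and $d\le Ct$ follow. ∎

We apply this lemma to Step 1. By (8), $m\gg s\log p$. The bound on singular values shows that, with high probability,
$$m^{-1}\sum_{i\in\mathcal A_1}(X_i^\top u)^2\ge\|u\|^2/4\quad\text{whenever }\|u\|_0\le2s.$$
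By Markov's inequality, with high probability $m^{-1}\sum_{\mathcal A_1}\varepsilon_i^2\le p/4$ and $\mathcal B_1$ contains the rounding of $\beta^*$. On these events, $\mathcal B_1$ is contained in the deterministic set $\mathcal B=\{\beta\in\mathcal G_{wr}:d(\beta)\le3\sqrt p\}$. By (9) and (A4), $\log|\mathcal B|\le CL$, whereas $m(wr)^\alpha\ge cLw^\alpha/\log w$. Hence, with high probability,
$$d(\widetilde\beta)\le Cwr.\tag{11}$$

The next lemma concerns Step 4. Correcting a pilot estimator on fresh data before thresholding is also the strategy of Ndaoud and Tsybakov (2020).

**Lemma 6.4.** *Let $t=t_1$ and condition on Steps 1–3. Suppose that $(\bar\beta,\bar\psi)$ satisfies (10). Let $\mathcal U$ be a finite set of unit vectors with $x\equiv\log(p|\mathcal U|)\le mt^\alpha$. Then, with high probability,*
$$\max_{u\in\mathcal U}|u^\top(\check\beta-\beta^*)|\le Ct\sqrt{x/(mt^\alpha)} .$$

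**Proof.** Put $e=\beta^*-\bar\beta$ and $\xi_i=W_i\,u^\top\big(X_i-\chi(\zeta_i)e/t\big)$. By (5),
$$u^\top(\check\beta-\beta^*)=t\,\frac{m^{-1}\sum\xi_i}{m^{-1}\sum W_i\chi(\zeta_i)} .$$
The denominator has mean $A$ and variance at most $4V/m$. It is therefore at least $ct^\alpha$ with high probability.

The function $y\mapsto\mathbb E\bar\psi(\varepsilon+y+t\zeta)$ has derivative $t^{-1}\mathbb E[\chi(\zeta)\bar\psi(\varepsilon+y+t\zeta)]$. Gaussian integration by parts gives $\mathbb E[W_iX_i]=Ae/t$, so that $\mathbb E\xi_i=0$.

By (6), the ratio of $\mathbb E[W_i^2\mid X_i]$ to $V_0=\int\bar\psi^2f_{0,t}$, and its inverse, are at most $4(1+(X_i^\top e/t)^2)^2$. Since $\|e\|\le Ct$, we first get $V_0\le CV\le Ct^\alpha$. We then get $\mathbb E|\xi_i|^k\le C^kk!\,t^\alpha$ for all $k\ge2$. Bernstein's inequality and a union bound complete the proof. ∎

### 6.3 The validation step

In this subsection, $t=t_0$ and $q=f_{0,t}$.

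**Lemma 6.5.** *Let $g$ be absolutely continuous, with $|g'|\le4/t$ and $\int g'^2q\le\eta t^{\alpha-2}$. For $d\ge0$, put $\Lambda=1+d/t$ and $D=g(\varepsilon+dZ)-g(\varepsilon)$. Then, for all real $\theta$,*
$$|\mathbb ED|\le C\Lambda^4\sqrt\eta\,t^\alpha,\qquad\log\mathbb Ee^{\theta D}\le\theta\,\mathbb ED+C\theta^2\Lambda^5e^{16\theta^2\Lambda^2}\eta\,t^\alpha .$$

**Proof.** We have
$$\mathbb ED=\int_0^d\mathbb E[Zg'(\varepsilon+vZ)]\,dv=-\int_0^dv\Big(\int g'f_v'\Big)dv.$$
By Cauchy–Schwarz, (6) and Lemma 6.1,
$$|\mathbb ED|\le C\int_0^dv^{\alpha/2}\Big(\frac tv\Lambda^4\eta t^{\alpha-2}\Big)^{1/2}dv\le C\Lambda^4\sqrt\eta\,t^\alpha .$$

Next, $|D|\le4\Lambda|Z|$ and $D^2\le d|Z|\int_{|v|\le d|Z|}g'(\varepsilon+v)^2dv$. On this range of $v$, the density of $t\zeta$ is at least $ct^{-1}(1+\Lambda^2Z^2)^{-2}$. Hence
$$\mathbb E\big[D^2e^{|\theta D|}\big]\le Ct^2\,\mathbb E\big[\Lambda|Z|(1+\Lambda^2Z^2)^2e^{4|\theta|\Lambda|Z|}\big]\int g'^2q\le C\Lambda^5e^{16\theta^2\Lambda^2}\eta t^\alpha .$$
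It remains to use $e^y\le1+y+y^2e^{\max(y,0)}$. ∎

The following lemma gives the exact constant. Put $\Delta=nr^\alpha w^{-2\alpha}$, and note that $nt^\alpha=o(\Delta)$.

**Lemma 6.6.** *With high probability, $\mathcal B_3$ contains a vector $\gamma$ supported in $\mathcal M^*$ such that*
$$n_{\mathcal V}\,\mathcal I\big(d(\gamma)\big)\le\lambda\big(|\mathcal M^*|-\|\gamma\|_0\big)+4\Delta .$$

**Proof.** Condition on Step 1 and assume (11). Then $\mathcal B_2$ contains the rounding $\beta^o\in\mathcal G_t$ of $\beta^*$. Every $\beta\in\mathcal B_2$ has $d(\beta)\le2w^2r$, so that $\Lambda\le3w^5$. By (9), $\log|\mathcal B_2|\le CL$. Define
$$T(\beta)=-\sum_{i\in\mathcal V}\log q\big(R_i(\beta)\big),\qquad T^*(\beta)=-\sum_{i\in\mathcal V}\log f_{d(\beta)}\big(R_i(\beta)\big).$$
We establish three relations, each with high probability.

*(a) One loss of the dictionary behaves like $-\log q$.* Take $\psi$ from Lemma 6.2 with $d=0$, and let $g=\rho_\psi+\log q$. Lemma 6.5 applies with $\eta=CK^{\alpha-2}\le Cs^{-c}$. By (8), for $\theta=\pm w^5$ and large $p$, it gives $\log\mathbb Ee^{\theta D}\le t^\alpha$. Therefore
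$$\mathbb P\Big[\max_{\beta\in\mathcal B_2}\Big|\sum_{i\in\mathcal V}\big(g(R_i(\beta))-g(\varepsilon_i)\big)\Big|>\Delta\Big]\le2e^{CL+nt^\alpha-w^5\Delta}\to0,$$
because $w^5\Delta\ge wnr^\alpha$. The minimizer $\beta_\psi$ of (4) thus satisfies
$$T(\beta_\psi)+\lambda\|\beta_\psi\|_0\le T(\beta^o)+\lambda|\mathcal M^*|+2\Delta.\tag{12}$$

*(b) An error of size $d$ on the true model costs $n_{\mathcal V}\mathcal I(d)$.* Let $\mathcal B^*$ be the set of $\gamma\in\mathcal G_t$ supported in $\mathcal M^*$ with $t\le d(\gamma)\le2w^2r$. By (9), $|\mathcal B^*|\le(Cw^5)^s$. We claim that
$$T^*(\gamma)\ge T(\beta^o)+n_{\mathcal V}\,\mathcal I\big(d(\gamma)\big)-\Delta\quad\text{for all }\gamma\in\mathcal B^*.\tag{13}$$

We first compute the mean. Since $f_t\le Cq$ by (6),
$$\int f_t\log(f_t/q)\le\int(f_t-q)^2/q\le Ch^2(f_t,q)\le Ct^\alpha .$$
Hence $-\mathbb E\log q(\varepsilon+tZ)\le\mathrm{Ent}(f)+Ct^\alpha$. Lemma 6.5 applies to $g=-\log q$ with $\eta=C$. Used at the distances $t$ and $d(\beta^o)\le t$, it gives $-\mathbb E\log q(R_i(\beta^o))\le\mathrm{Ent}(f)+Ct^\alpha$. With $d=d(\gamma)$, we obtain
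$$\mathbb E\big[T^*(\gamma)-T(\beta^o)\big]\ge n_{\mathcal V}\mathcal I(d)-Cnt^\alpha .$$

For the fluctuations, put $\xi_i=\log(f_d/q)(R_i(\gamma))$ and write
$$T^*(\gamma)-T(\beta^o)=\big[T(\gamma)-T(\beta^*)\big]+\big[T(\beta^*)-T(\beta^o)\big]+\Big[-\sum_{i\in\mathcal V}\xi_i\Big].$$
By (6), $f_d/q\le C\Lambda^4$. The inequality $y\log^2y\le4\max(1,y)(\sqrt y-1)^2$ gives
$$\mathbb E\xi_i^2\le C\Lambda^4h^2(f_d,q)\le C\Lambda^6t^\alpha.$$
Thus $\log\mathbb Ee^{\theta(\xi_i-\mathbb E\xi_i)}\le C\theta^2\Lambda^{10}t^\alpha$ for $0<\theta\le1$.

Take $\theta=(3w^5)^{-10}$. Use this bound for the third bracket, and Lemma 6.5 for the first two. Each bracket then falls more than $\Delta/4$ below its mean with probability at most
$$\exp(C\theta nt^\alpha-\theta\Delta/4)\le e^{-\theta\Delta/8}.$$
By (8), $\theta\Delta\gg s\log w$. A union bound over $\mathcal B^*$ proves (13).

*(c) Irrelevant variables gain no more than their penalty.* This is the compression argument of minimum description length theory (Barron and Cover, 1991). For $\beta\in\mathcal B_2$, let $\gamma$ be its restriction to $\mathcal M^*$, and suppose that $\gamma\in\mathcal B^*$. By (A3), the $R_i(\gamma)$ are i.i.d. with density $f_{d(\gamma)}$ and are independent of the $X_i^\top(\beta-\gamma)$. Every translate of $q$ is a density, so
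$$\mathbb E\,e^{T^*(\gamma)-T(\beta)}=\mathbb E\prod_{i\in\mathcal V}\frac{q\big(R_i(\gamma)-X_i^\top(\beta-\gamma)\big)}{f_{d(\gamma)}\big(R_i(\gamma)\big)}=1 .$$
By Markov's inequality, the relation
$$T(\beta)+\lambda\|\beta\|_0\ge T^*(\gamma)+\lambda\|\gamma\|_0-\Delta\tag{14}$$
fails with probability at most $(s/p)^{\|\beta-\gamma\|_0}e^{-\Delta}$. Summing over all supports $\mathcal M$,
$$\sum_{\mathcal M}(s/p)^{|\mathcal M\setminus\mathcal M^*|}\le2^s(1+s/p)^p\le(2e)^s .$$
Each support carries at most $(Cw^5)^s$ points of $\mathcal B_2$, and $\Delta\gg s\log w$. Hence (14) holds for all these $\beta$ with high probability.

To conclude, let $\gamma\in\mathcal B_3$ be the restriction of $\beta_\psi$ to $\mathcal M^*$. If $d(\gamma)<t$, then $n_{\mathcal V}\mathcal I(d(\gamma))=o(\Delta)$ and the claim holds. Otherwise $\gamma\in\mathcal B^*$, and the claim follows from (12), (13) and (14). ∎

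### 6.4 Proofs of the theorems

**Proof of Theorem 3.1.** Take $\gamma$ from Lemma 6.6, and put $d=d(\gamma)$ and $k=|\mathcal M^*|-\|\gamma\|_0$. We have
$$\log|\mathcal B_3|\le s\log2+\log|\Psi_{t_0}|\le C\ell=o(mt_1^\alpha).$$
Pooling the outputs of all the losses thus has a negligible cost, as in the universal decoding of Feder and Lapidoth (1998).

(i) If $\beta^*\in\Theta_{s,a}$, then $d^2\ge ka^2=(k/s)r^2$. By Lemma 6.1(iii), $\mathcal I(d)\ge(k/s)\mathcal I(r)$, that is, $\lambda k\le n^*\mathcal I(d)$. Lemma 6.6 gives
$$(n_{\mathcal V}-n^*)\,\mathcal I(d)\le4\Delta.$$
Since $n_{\mathcal V}-n^*\ge cn$, we get $d\le Cr/w^2\le r/w=t_1$.

By Lemma 6.3, $(\bar\beta,\bar\psi)$ satisfies (10) with high probability. Apply Lemma 6.4 to the $p$ coordinate vectors. As $mt_1^\alpha\ge cs\log p/(w^\alpha\log w)$,
$$\max_j|\check\beta_j-\beta_j^*|\le C\,\frac{a\sqrt s}{w}\sqrt{\frac{w^\alpha\log w}{s}}=Ca\,w^{\alpha/2-1}\sqrt{\log w}=o(a).$$
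Thresholding at $a/2$ therefore returns $\mathcal M^*$.

(ii) For $\beta^*\in\Theta_s$, we use only $\lambda k\le L=n^*\mathcal I(r)$. Lemma 6.6 gives $\mathcal I(d)/\mathcal I(r)\le(1+\delta)^{-1}+o(1)$. Hence $d<r=t_1$ and, by concavity, $d^2/r^2\le(1+\delta)^{-1}+o(1)$.

Apply Lemma 6.3, and then Lemma 6.4 to the normalized differences of points of $\mathcal B_3$. With high probability, $|u^\top(\check\beta-\beta^*)|=o(r)$ uniformly in these directions. Since $\widehat\beta$ is at least as close to $\check\beta$ as $\gamma$ is,
$$d(\widehat\beta)^2-d^2\le2(\widehat\beta-\gamma)^\top(\check\beta-\beta^*)\le o(r)\,\big(d(\widehat\beta)+d\big).$$
Thus $d(\widehat\beta)\le d+o(r)\le r$. ∎

**Proof of Theorem 3.2.** (i) We count the information brought by successive observations. Arguments of this type are used by Reeves et al. (2019) and Niles-Weed and Zadik (2021). Here the count turns Theorem 3.1 into its own converse.

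Suppose that the claim fails. Cut $\mathcal M'$ into $B$ parts of size at most $s$, keep the part with the largest expected overlap, complete it to size $s$, and fix any auxiliary randomness. Along a subsequence, this gives a function $\mathcal M'$ of the first $n$ observations such that $|\mathcal M'|=s$ and
$$\mathbb EO\ge\theta s,\qquad O=|\mathcal M'\cap\mathcal M^*|,$$
for some fixed $\theta\in(0,1)$.

Let $b$ be the vector equal to $\theta a$ on $\mathcal M'$ and to zero elsewhere. Then $d(b)^2=a^2(s-2\theta O+\theta^2s)$ is a function of $O$, with mean at most $(1-\theta^2)r^2$. By concavity, de Bruijn's identity and Lemma 6.1,
$$\mathbb E\,\mathcal I\big(d(b)\big)\le\mathcal I\big(r\sqrt{1-\theta^2}\big)\le\mathcal I(r)-\tfrac12\theta^2r^2J(f_r)\le(1-c_1\theta^2)\,\mathcal I(r),$$
where $c_1>0$ depends only on $f$.

Fix $\eta\in(0,1)$ with $\eta<c_1\theta^2\delta$, and extend the sample to $N=\lceil(1+\eta)n^*\rceil$ observations. Let $\mathcal D_i$ denote the first $i$ of them, and let $I(\cdot\,;\cdot)$ denote mutual information.

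Each $Y_i$ has density $f_r$, so $I(\mathcal M^*;\mathcal D_n)\le n\mathcal I(r)$. For $i>n$, the variable $R_i(b)$ has conditional density $f_{d(b)}$ given $O$. Hence
$$I(\mathcal M^*;X_i,Y_i\mid\mathcal D_{i-1},O)\le\mathrm{Ent}\big(R_i(b)\mid O\big)-\mathrm{Ent}(f)=\mathbb E\,\mathcal I\big(d(b)\big).$$
The variable $O$ takes at most $s+1$ values. The chain rule therefore gives
$$I(\mathcal M^*;\mathcal D_N)\le\log(s+1)+N\mathcal I(r)-(N-n)c_1\theta^2\mathcal I(r)\le\big(1+\eta-c_1\theta^2\delta+o(1)\big)L .$$
On the other hand, Theorem 3.1(i) and Fano's inequality give
$$I(\mathcal M^*;\mathcal D_N)\ge(1-o(1))\log\binom ps\ge(1-o(1))L.$$
This is a contradiction.

(ii) Choose $\eta>0$ with $(1-\delta)(1+\eta)^2<1$. By concavity, $\mathcal I((1+\eta)r)\le(1+\eta)^2\mathcal I(r)$. Part (i) thus applies with non-zero coefficients equal to $(1+\eta)a$.

Let $\mathcal M'=\{j:\beta_j'\ge\eta a/2\}$, replaced by the empty set if it has more than $(1+4\eta^{-2})s$ elements. On the event $\|\beta'-\beta^*\|\le r$, no replacement occurs, and $\mathcal M'$ misses at most $s/(1+\eta/2)^2$ elements of $\mathcal M^*$. By (i), the probability of this event under the prior tends to zero. ∎

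**Proof of Proposition 4.1.** (i) We have
$$v^{1-\alpha}f_v(x_0+vx)=\int_0^\infty v^{1-\alpha}f(x_0+vy)\,\phi(x-y)\,dy.$$
As $v\to0$, this function and its derivative converge to $bG_\alpha$ and $bG_\alpha'$, uniformly on compact sets. Indeed, dominated convergence applies where $vy$ is below a small constant, and the remaining part is exponentially small. Hence, for fixed $z$,
$$v^{2-\alpha}\int_{|x-x_0|\le2zv}f_v'^2/f_v\to b\int_{-2z}^{2z}G_\alpha'^2/G_\alpha .$$
By Lemma 6.1(ii), the rest of $v^{2-\alpha}J(f_v)$ is at most $Cz^{\alpha-2}$. Letting $z\to\infty$ gives $v^{2-\alpha}J(f_v)\to b\alpha k_\alpha$. De Bruijn's identity concludes.

(ii) The density of $Z^4$ is $g(y)=by^{-3/4}e^{-\sqrt y/2}$ for $y>0$, with $b=(8\pi)^{-1/2}$. For this law and the exponential law, (A2) follows by differentiation. The integral defining $H(v)$ is $O(|v|^\alpha)$ within distance $2|v|$ of the origin, and it is $O(|v|^\alpha)$ elsewhere by (A2). Also $H(v)\ge\mathbb P[\varepsilon\le|v|]\asymp|v|^\alpha$. Thus (A1) holds and (i) applies.

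The third law has density $f(x)=\int_0^\infty e^{-u}g(u-x)\,du$. This density is positive and continuous, with $f(0)=\mathbb Ee^{-Z^4}$ and $f'(x)=-f(x)+g(-x)$ for $x\ne0$. So $f'(x)\sim b|x|^{-3/4}$ as $x\uparrow0$, while $f'/f$ is bounded for $x>0$ and for $x<-1$. This gives (A2) with $\alpha=3/2$.

Since $|\sqrt{f(x)}-\sqrt{f(0)}|\le C|x|^{1/4}$ near zero, the upper bound in (A1) follows as before. For $v>0$, the lower bound follows by integrating over $-v\le x\le-v/2$.

Finally, $v^{3/4}f_v'(vx)\to bG_{1/4}(-x)$ and $f_v(vx)\to f(0)$, uniformly on compact sets. The argument of (i) gives
$$c_f=\frac{2b^2}{3f(0)}\int G_{1/4}^2 .$$
The Fourier transform of $G_{1/4}$ has modulus $\Gamma(1/4)|u|^{-1/4}e^{-u^2/2}$. By Plancherel's formula, $\int G_{1/4}^2=\Gamma(1/4)^3/(2\pi)$, which gives the stated value. ∎
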